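# A Short Proof of a Replacement Threshold Theorem for Partially Observed Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the average-cost replacement model of Flory, Kharoufeh and Abdul-Malak, in which a hidden Markov environment drives the degradation of a periodically inspected component. Their main theorem states that, under fixed costs, preventive replacement is optimal for each belief once degradation passes a threshold below the failure level. We deduce it, for all cost parameters, from one rearrangement of the optimality equations. If the failure penalty is at least the inspection cost, a finite induction shows further that waiting is strictly better below the smallest such threshold. Under this cost condition and Bayesian updating, we also prove that a two-state environment admits a threshold in the belief, whatever its transition rates. Examples show that both further conclusions can fail without the cost condition. For the model with downtime costs, we correct the criterion for replacement near the failure level.

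## 1 Introduction

The wear of a component can often be measured more accurately than the operating conditions that cause it. A replacement decision then depends on the observed degradation $x$ and on a probability distribution $\pi$ over the states of the environment. With wind turbines in mind, Flory et al. [5] formulated this problem as a partially observable Markov decision process (POMDP) under the long-run average cost criterion. Their main result [5, Theorem 3] is that, for each $\pi$, preventive replacement is optimal from some level $x_\pi$ up to the failure level. Their proof bounds the relative cost of waiting (Lemmas 2 and 4) and then modifies a policy along translated sample paths (Lemma 5). We know of no simpler earlier proof for this model.

Threshold policies are usually derived from the monotonicity of a value function, an approach that goes back to Derman [4]. For an observed environment and discounted costs, threshold results were obtained by Ulukus et al. [11] and by Abdul-Malak and Kharoufeh [1]. Avrachenkov et al. [3] recently treated a different class of partially observed restart problems, using value iteration followed by a vanishing discount argument. A second approach, developed by Aven and Bergman [2] and applied under partial observations by Makis and Jiang [9], converts average-cost replacement into optimal stopping by crediting operating time at the optimal cost rate.

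In this paper, we combine these two familiar ideas. The advantage of waiting over replacing satisfies a stopping recursion whose one-period reward is an explicit function of the remaining lifetime. Degradation grows by at least a fixed amount in each period, so the recursion terminates. The threshold theorem can then be read off without bounds on the value function, a comparison of policies, or a limiting argument in the discount factor.

Theorem 1(a) below gives [5, Theorem 3] under its original hypotheses. Two further assertions of [5] are that replacement is optimal *only* above a degradation threshold (Lemma 5 there) and that a two-state environment admits a belief threshold (Theorem 4 there). We prove both when the failure penalty $c_2$ is at least the inspection cost $c_0$, the second for Bayesian updating. This cost condition is not assumed in [5], although all the fixed-cost examples there satisfy it. It cannot be dropped: we give counterexamples to both assertions with $c_2<c_0$.

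Section 2 recalls the model, and Sections 3.1 and 3.2 contain the entire proof of the main theorem. Section 3.3 states the two-state result, which is proved in the Appendix. Section 4 treats downtime costs, and Section 5 gives the counterexamples.

## 2 Problem Formulation

The environment $\{Z(t):t\ge0\}$ is an irreducible continuous-time Markov chain on $\{1,\dots,\ell\}$ with stationary distribution $\pi_s$. We write $\mathbb E_\pi$ for expectation when $Z(0)$ has distribution $\pi$, an element of the probability simplex $\Pi$. The degradation rates are $0<r_1<\dots<r_\ell$, and failure occurs at level $\xi>0$. The degradation gained by time $t$ and the remaining lifetime from level $x$ are
$$X(t)=\int_0^t r_{Z(u)}\,du,\qquad Y_x=\inf\{t\ge0: x+X(t)\ge\xi\}.$$
On each sample path, $Y_x$ is continuous and nonincreasing in $x$.

Inspections are $\delta$ time units apart. Let $U=X(\delta)$, so that $U\ge r_1\delta$, and $Y_x\le\delta$ exactly when $x+U\ge\xi$. The next belief $\mathbf T(U,\pi)$ is the conditional distribution of $Z(\delta)$ given $U$. (This is the definition in [5], although the expanded formula displayed there omits the likelihood weights of Bayes' rule. Theorem 1 holds for every measurable update $\mathbf T$, so it covers both versions.)

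An inspection costs $c_0$, a preventive replacement costs $c_1$, and a replacement upon failure costs $c_1+c_2$, where $c_0,c_1,c_2>0$. New components start in state $(0,\pi_s)$. Let $\gamma>0$ be the optimal long-run cost per unit time. In expectation form, the optimality equations (2)–(4) of [5] on $[0,\xi]\times\Pi$ are $V=\min\{V_0,V_1\}$, where
$$V_1=c_0+c_1+V(0,\pi_s),\tag{1}$$
$$V_0(x,\pi)=c_0+\mathbb E_\pi\Big[\big(c_1+c_2+V(0,\pi_s)\big)\mathbb I(Y_x\le\delta)+V\big(x+U,\mathbf T(U,\pi)\big)\mathbb I(Y_x>\delta)-\gamma\,(Y_x\wedge\delta)\Big].\tag{2}$$
As in [5], preventive replacement is called optimal when $V_1\le V_0(x,\pi)$. The set of $x\in[0,\xi]$ for which this holds is denoted by $D_\pi$.

## 3 Replacement under Fixed Costs

### 3.1 A Stopping Recursion

Let $G(x,\pi)=V_1-V_0(x,\pi)$ be the advantage of waiting, and let $G^+=\max\{G,0\}$. Replacement is optimal exactly when $G\le0$. We have $G(\xi,\pi)=-c_2$, and we set $G(x,\pi)=-c_2$ for $x>\xi$ as well.

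**Lemma 1.** *For all $x\ge0$ and $\pi\in\Pi$,*
$$G(x,\pi)=\mathbb E_\pi\Big[\varphi(Y_x)+G^+\big(x+U,\mathbf T(U,\pi)\big)\Big],\qquad 
\varphi(t)=\begin{cases}\gamma t-c_2,&0\le t\le\delta,\\ \gamma\delta-c_0,&t>\delta.\end{cases}\tag{3}$$

*Proof.* For $x\ge\xi$, both sides equal $-c_2$. For $x<\xi$, substitute $c_1+V(0,\pi_s)=V_1-c_0$ and $V=V_1-G^+$ in (2), and subtract the result from $V_1$. The indicator multiplying $G^+$ can be omitted because $G^+(x+U,\cdot)=0$ when $Y_x\le\delta$. ∎

### 3.2 The Threshold for Fixed $\pi$

**Theorem 1.** *Let $\pi\in\Pi$.*

*(a) Preventive replacement is optimal at every $x\in[0,\xi]$ with $x\ge\xi-r_1\min\{\delta,c_2/\gamma\}$.*

*(b) If $c_2\ge c_0$, then $G(\cdot,\pi)$ is nonincreasing, and $D_\pi=[x_\pi,\xi]$ for some $x_\pi<\xi$.*

*Proof.* (a) For such $x$ we have $Y_x\le(\xi-x)/r_1\le\min\{\delta,c_2/\gamma\}$. Hence (3) reduces to $G(x,\pi)=\mathbb E_\pi[\gamma Y_x-c_2]\le0$.

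(b) Since $c_2\ge c_0$, the bounded, left-continuous function $\varphi$ is nondecreasing. Thus $\varphi(Y_x)$ is bounded, nonincreasing and right-continuous in $x$. We show by induction on $n$ that $G$ has the same three properties on $\{x\ge\xi-nr_1\delta\}\times\Pi$.

For $n=0$, $G$ is constant. If the claim holds for $n$, then the integrand in (3) has the three properties for $x\ge\xi-(n+1)r_1\delta$, because $U\ge r_1\delta$ and neither $U$ nor $\mathbf T(U,\pi)$ involves $x$. Taking expectations preserves them, by bounded convergence in the case of right-continuity.

It follows that $D_\pi=\{x\in[0,\xi]:G(x,\pi)\le0\}$ is a closed interval $[x_\pi,\xi]$, and $x_\pi<\xi$ by (a). ∎

This completes the proof of the main theorem. Below, *backward induction* refers to the induction on $n$ just used.

### 3.3 The Threshold for Fixed $x$

Now let $\ell=2$. The environment leaves state 1 at rate $\alpha$ and state 2 at rate $\beta$. Write $\pi(\rho)=(1-\rho,\rho)$.

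**Theorem 2.** *Suppose that $\ell=2$, that $c_2\ge c_0$, and that beliefs are updated by Bayes' rule. For any $\alpha,\beta>0$, if preventive replacement is optimal at $(x,\pi(\rho))$, then it is optimal at $(x,\pi(\rho'))$ for every $\rho'\in[\rho,1]$.*

*Proof.* See the Appendix. ∎

Theorem 4 of [5] asserts this conclusion for $\alpha>\beta$, with no condition on the costs. The argument there shows that a lower bound for $V_0$ is monotone in $\rho$, which does not determine the sign of $V_1-V_0$. Example 2 shows that a cost condition is needed.

## 4 Replacement under Downtime Costs

In the second model of [5], preventive and reactive replacements take times $\delta_1$ and $\delta_2$, with $\delta<\delta_1<\delta_2$. In place of the penalty $c_2$, revenue is lost during a replacement at rate $d_i$ in state $i$. Put
$$C_i(t)=\mathbb E\Big[\int_0^t d_{Z(u)}\,du\;\Big|\;Z(0)=i\Big].$$
If $\xi-x\le r_1\delta$, failure within the period is certain, and equations (14)–(15) of [5] become
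$$V_1(x,\pi)=c_0+c_1+V(0,\pi_s)+\mathbb E_\pi\big[C_{Z(0)}(\delta_1)\big]-\gamma\delta_1,$$
$$V_0(x,\pi)=c_0+c_1+V(0,\pi_s)+\mathbb E_\pi\big[C_{Z(Y_x)}(\delta_2)-\gamma Y_x\big]-\gamma\delta_2,$$
where $\gamma$ is now the optimal cost rate of this model.

**Theorem 3.** *In the downtime model, let*
$$\Delta(\pi)=\sum_{i=1}^\ell\pi_i\big[C_i(\delta_2)-C_i(\delta_1)\big]-\gamma(\delta_2-\delta_1).$$
*For all $x\le\xi$ sufficiently close to $\xi$, replacement is strictly better than waiting if $\Delta(\pi)>0$, and strictly worse if $\Delta(\pi)<0$.*

*Proof.* As $x\uparrow\xi$, we have $Y_x\downarrow0$ and $Z(Y_x)\to Z(0)$ almost surely. By bounded convergence, $V_0-V_1$ tends to $\Delta(\pi)$, which is also its value at $\xi$. ∎

Theorem 5 of [5] states the first conclusion with the lower bound $c_0/(\delta+\delta_2)$ in place of $\gamma$. Example 3 shows that this weaker hypothesis is insufficient.

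## 5 Examples

The first two examples use $\delta=1$, $(r_1,r_2)=(1,3)$, $c_0=1$, $c_2=0.9$, any $c_1>0$, and $\alpha=5\beta/4$. We first choose $\beta$ small and then $\xi$ large.

Every period costs at least 1 and lasts at most 1, so $\gamma\ge1$. Running each component to failure gives $\gamma\le1+3(1+c_1+c_2)/\xi$. Hence $\gamma\to1$ as $\xi\to\infty$. By (3) and backward induction, the function
$$F(y,\rho)=G(\xi-y,\pi(\rho))$$
depends on $\xi$ only through $\gamma$, and it is continuous in $\gamma$. It therefore suffices to establish strict inequalities for $\gamma=1$, when $\varphi(t)=(t-0.9)\,\mathbb I(t\le1)$.

**Example 1** (the set $D_\pi$ need not be an interval). If $y\le1.7$, the margin remaining after one period is at most $0.7$, so the $G^+$ term in (3) vanishes by Theorem 1(a). The environment jumps during the period with probability $O(\beta)$. Thus, uniformly in $y$ and $\rho$,
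$$F(y,\rho)=O(\beta)+\begin{cases}y(1-2\rho/3)-0.9,&0<y\le1,\\ \rho\,(y/3-0.9),&1<y\le1.7.\end{cases}\tag{4}$$
As $\beta\to0$, we get $F(1.5,0.1)\to-1/25$ and $F(1,0.1)\to1/30$. For the belief $\pi(0.1)$, replacement is strictly better at level $\xi-1.5$, while waiting is strictly better at the higher level $\xi-1$.

**Example 2** (a belief threshold need not exist). Take $y=2.7-0.014\beta$ and $x=\xi-y$. We evaluate (3) up to $o(\beta)$, so paths with two or more jumps in a period can be ignored. From states 1 and 2, respectively, the expected values of $\varphi(Y_x)$ are
$$\alpha\int_0^{0.15}\frac{2t}{3}\,dt=\frac{3\alpha}{400},\qquad 
-\frac{0.014\beta}{3}+\beta\int_{0.85}^{0.9}(1.8-2t)\,dt=-\frac{0.014\beta}{3}+\frac{\beta}{400}.$$

Consider next the $G^+$ term. A path that stays in state 2 fails. A path that stays in state 1 also contributes nothing, because
$$F(y-1,0)=\alpha\int_0^{0.65}\Big(\frac{1.7+2t}{3}-0.9\Big)dt+o(\beta)<0.$$
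After one jump, with time $s$ spent in state 2, the margin is $1.7-2s+O(\beta)$.

If $\rho=1$, the posterior probability of state 2 after such a period is $O(\beta)$. By (4), these paths contribute $\beta\int_{0.35}^{0.4}(0.8-2s)\,ds=\beta/400$. If $\rho=5/6$, that posterior probability tends to $\alpha/(\alpha+5\beta)=1/5$, and by (4) these paths contribute nothing. Adding the terms gives
$$F(y,5/6)=-\frac{7\beta}{28800}+o(\beta),\qquad F(y,1)=\frac{\beta}{3000}+o(\beta).$$
Replacement is therefore optimal at $\rho=5/6$ but not at $\rho=1$, although $\alpha>\beta$.

**Example 3** (downtime costs). Let $d_i=d$ for all $i$, where $c_0/(\delta+\delta_2)<d<c_0/\delta$. Then the hypothesis of [5, Theorem 5] holds for every $\pi$. Inspections cost at least $c_0/\delta>d$ per unit of operating time, so a replacement cycle of length $t$ costs at least $dt+c_1$. Cycle lengths are bounded, and hence $\gamma>d$. It follows that $\Delta(\pi)=(d-\gamma)(\delta_2-\delta_1)<0$, so waiting is strictly better near $\xi$.

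## Appendix: Proof of Theorem 2

We show that $G(x,\cdot)$ is convex, and that replacement is optimal for $\mathbf e_2=(0,1)$ whenever it is optimal for some belief. The convexity argument is standard for POMDPs [7, 8].

Choose the unit of degradation so that $r_2-r_1=1$. Then $X(t)=r_1t+S(t)$, where $S(t)$ is the time spent in state 2 during $[0,t]$. Let $\mathbf e_1=(1,0)$ and $g_i(x)=\mathbb E_{\mathbf e_i}[\varphi(Y_x)]$. Since $\varphi$ is nondecreasing, each $g_i$ is nonincreasing.

For $0<s<\delta$, let $w_i(s)$ be the vector whose $j$th entry is the joint density of $S(\delta)=s$ and $Z(\delta)=j$, given $Z(0)=i$. Put $a=\alpha(\delta-s)$ and $b=\beta s$, and define
$$J(z)=\sum_{n\ge0}\frac{z^n}{(n!)^2},\qquad R(a,b)=\big(\beta J(ab),\ \alpha bJ'(ab)\big).$$
The classical occupation-time formulas [6, 10] can be written as
$$w_2(s)=e^{-a-b}R(a,b),\qquad w_1(s)=e^{-a-b}\big(\beta aJ'(ab),\ \alpha J(ab)\big)=e^{-a-b}\,\partial_bR(a,b).\tag{5}$$
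To verify them, note that a path has density $e^{-a-b}$ times a factor $\alpha$ or $\beta$ for each jump. The ways of splitting a time $t$ into $k$ sojourns have volume $t^{k-1}/(k-1)!$. Summing over the number of jumps gives the stated series, and the last equality in (5) follows from $(zJ')'=J$.

Extend $G(x,\cdot)$ from $\Pi$ to $m=(m_1,m_2)\in\mathbb R_+^2$ by positive homogeneity. For a given $x$, write $\Psi(s,m)=G^+(x+r_1\delta+s,m)$. By Bayes' rule, (3) becomes
$$G(x,m)=m_1g_1(x)+m_2g_2(x)+L(m),\tag{6}$$
where
$$L(m)=m_1e^{-\alpha\delta}\Psi(0,\mathbf e_1)+m_2e^{-\beta\delta}\Psi(\delta,\mathbf e_2)+\int_0^\delta\Psi\big(s,m_1w_1(s)+m_2w_2(s)\big)\,ds\ \ge0.$$
Backward induction in (6) shows that $G$, $\Psi$ and $L$ are convex in $m$. Being homogeneous, they are also subadditive in $m$.

**Lemma 2.** *We have $g_2\le g_1$. If $g_2(x_0)\le0$, then*
$$G(x+\theta,\pi)\le e^{-\alpha\theta}G(x,\pi)\qquad\text{for all }x\ge x_0,\ \theta\ge0,\ \pi\in\Pi.$$

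*Proof.* Start in state 1, and let $\sigma$ be the first jump time. The chain restarted at a stopping time $\eta\le\sigma$ has occupation time $S(\eta+t)$ at time $t$, and
$$S(t)\le S(\eta+t)\le S(t)+\eta.$$
Apply the strong Markov property and the monotonicity of $\varphi$. The left inequality, with $\eta=\sigma$, gives $g_2\le g_1$. The right inequality, with $\eta=\sigma\wedge\theta$, gives
$$g_1(x+\theta)\le e^{-\alpha\theta}g_1(x)+(1-e^{-\alpha\theta})g_2(x).$$
For $x\ge x_0$ we have $g_2(x+\theta)\le g_2(x)\le0$. Hence $g_i(x+\theta)\le e^{-\alpha\theta}g_i(x)$ for $i=1,2$, and backward induction in (3) transfers this inequality to $G$. ∎

**Lemma 3.** *If $g_2(x)\le0$ and $\Psi(s,\mathbf e_2)=0$ for all $s\ge0$, then $L(m)\ge m_2L(\mathbf e_2)$ for all $m\in\mathbb R_+^2$.*

*Proof.* By subadditivity, $\Psi(s,m)$ is nonincreasing in $m_2$. It is nonincreasing in $s$ by Theorem 1(b), so
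$$0\le\Psi(s,m)\le m_1\Psi(0,\mathbf e_1).\tag{7}$$

The ratio $J'(z)/J(z)$ is the mean of $1/(N+1)$ when $\mathbb P(N=n)$ is proportional to $z^n/(n!)^2$. For $z>0$, its derivative is $z^{-1}\operatorname{Cov}(N,1/(N+1))\le0$. Since $J$ is increasing, it follows that
$$\Psi\big(s,R(a,b)\big)=J(ab)\,\Psi\Big(s,\big(\beta,\ \alpha bJ'(ab)/J(ab)\big)\Big)$$
is nondecreasing in the argument $a\ge0$ of $R$, with $s$ and $b$ held fixed.

Now let $0<\theta<\delta$ and $0<s<\delta-\theta$, with $a=\alpha(\delta-s)$ and $b=\beta s$. Lemma 2, equation (5) and the monotonicity just proved give
$$\begin{aligned}
\Psi\big(s+\theta,w_2(s+\theta)\big)&\le e^{-a-b-\beta\theta}\,\Psi\big(s,R(a-\alpha\theta,b+\beta\theta)\big)\\
&\le e^{-a-b}\,\Psi\big(s,R(a,b+\beta\theta)\big)\\
&\le\Psi\big(s,w_2(s)+\beta\theta w_1(s)\big)+O(\theta^2).
\end{aligned}$$
In the last step, the Taylor remainder of $R$ in $b$ has nonnegative entries and is $O(\theta^2)$ uniformly in $s$, so subadditivity and (7) apply. By (5) and (7), we also have
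$$\int_0^\theta\Psi\big(s,w_2(s)\big)\,ds\le\beta\theta e^{-\alpha\delta}\Psi(0,\mathbf e_1)+O(\theta^2).$$

Integrating the first estimate over $0<s<\delta-\theta$ and adding the second yields
$$L(0,1)\le L(\beta\theta,1)+O(\theta^2).$$
The convex function $\varepsilon\mapsto L(\varepsilon,1)$ thus has a nonnegative right derivative at $0$, so $L(\varepsilon,1)\ge L(0,1)$ for all $\varepsilon\ge0$. Homogeneity gives the lemma for $m_2>0$, and $L\ge0$ gives it for $m_2=0$. ∎

*Proof of Theorem 2.* We show by backward induction that $G(x,\pi)\le0$ implies $G(x,\mathbf e_2)\le0$. This is clear for $x\ge\xi$.

Suppose that the implication holds at all levels from $x+r_1\delta$ onward, and let $G(x,\pi)\le0$. Equation (6) and $g_2\le g_1$ give $g_2(x)\le0$. By Theorem 1(b), $G(\cdot,\pi)\le0$ on $[x,\infty)$, so the induction hypothesis gives $\Psi(s,\mathbf e_2)=0$ for all $s\ge0$.

If $g_1(x)\le0$, then both $g_i$ are nonpositive on $[x,\infty)$, and backward induction in (3) gives $G\le0$ on $[x,\infty)\times\Pi$. If $g_1(x)>0$, then (6) and Lemma 3 give
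$$0\ge G(x,\pi)\ge\pi_1g_1(x)+\pi_2G(x,\mathbf e_2),$$
which forces $\pi_2>0$ and $G(x,\mathbf e_2)\le0$. This completes the induction.

Finally, if $G(x,\pi(\rho))\le0$, then the convex function $\rho'\mapsto G(x,\pi(\rho'))$ is nonpositive at both ends of $[\rho,1]$, and hence throughout that interval. ∎
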